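# Informed Scheduling Can Be Necessary: A Gaussian Model on Which Residual Belief Propagation Succeeds and Every Oblivious Schedule Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual belief propagation (RBP) always sends the message that would change the most. In experiments it converges on models where fixed schedules do not. We ask whether this advantage requires looking at the messages, or whether a suitable schedule could be computed from the model in advance. For belief propagation in its factor-to-variable form, started from uniform messages, we construct a Gaussian model with six vector variables on which RBP converges geometrically to the exact means for every evidence vector. On the same model, every schedule chosen independently of the evidence fails for almost every evidence vector, whatever its order, parallelism and damping. To reach accuracy $\delta$ with constant probability on random evidence, a scheduler needs $\Omega(\log(1/\delta))$ bits about the evidence, and RBP matches this bound up to a constant factor. We also prove a local version of the separation for a discrete model with positive potentials. Finally, we give a Gaussian model on which synchronous propagation and all round-robin orders converge, while RBP diverges on an open set of evidence vectors.

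## 1 Introduction

The behavior of loopy belief propagation (BP) depends on the order in which messages are sent. Elidan, McGraw and Koller (2006) showed that, when the synchronous update is a max-norm contraction, every schedule that updates each message regularly converges. They also proposed *residual belief propagation (RBP)*, which always updates the message that differs most from its recomputed value.

Their most striking finding lies outside the contractive regime: RBP converged on many networks where the competing schedules did not. They conjectured, informally, that oblivious schedules suffer from conflicting signals which an informed schedule avoids. An experiment, however, can compare RBP with only a few of the infinitely many oblivious schedules. It could be that RBP merely finds a good order, which one could compute once and reuse for all evidence. To our knowledge, no earlier result excludes this possibility.

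In this paper we exclude it. We work with the factor-to-variable form of BP, in which each update reads the current messages. We construct a Gaussian model on which undamped RBP, started from uniform messages, finds the exact means for all evidence, while each oblivious schedule fails for almost all evidence (Theorem 5.1). The oblivious schedule may be aperiodic or random, may update any set of messages in parallel, and may choose its damping separately for each message and step. No bounded amount of information about the evidence repairs this failure.

We then show that the comparison can also go the other way. After a small change to the model, synchronous propagation and every round-robin order converge, but RBP diverges on an open set of evidence vectors (Theorem 5.2). So RBP cannot be guaranteed to converge whenever these schedules do. Lastly, we transfer the first separation to a fixed point of a discrete model (Theorem 5.3). That result is local, and it says nothing about other fixed points.

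The construction has a simple picture. The messages form two classes, each of which stores roughly one number, $s_1$ or $s_2$. Updating a class shears the $(s_1,s_2)$ plane and expands it very slightly. No predetermined sequence of such steps reduces area, so none brings a set of positive measure to the fixed point. A single point, though, can be brought there by favoring the right shear in each quadrant. We arrange for the largest residual to make this choice.

The idea of using area to separate predetermined from state-dependent switching is due to Stanford and Urbano (1994), who chose their matrices and switching rule freely. Here the maps must be BP updates, which are singular when undamped, and the rule must be the residual rule.

## 2 Message Passing and Schedules

Consider a distribution proportional to $\prod_i\psi_i(X_i)\prod_a\phi_a(\mathbf X_a)$. As in Mooij and Kappen (2007), we store the messages from factors to variables and update them by

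$$\mu_{a\to i}(X_i)\ \propto \sum_{\mathbf X_a-X_i}\phi_a(\mathbf X_a)\prod_{i'\in a-\{i\}}\Big(\psi_{i'}(X_{i'})\prod_{b\ni i',\,b\ne a}\mu_{b\to i'}(X_{i'})\Big).\tag{1}$$

For continuous variables the sum is an integral. If $\phi_a$ involves only part of $X_i$, the message is stored as a function of that part. A discrete message is represented by its normalized probability vector, and a Gaussian message by its natural parameters.

Write $v_m$ for message $m$, and $f_m(v)$ for its value recomputed by Eq. (1). A *schedule* is a sequence of weights $\omega_m(t)\in[0,1]$, acting by

$$v_m(t+1)=(1-\omega_m(t))\,v_m(t)+\omega_m(t)\,f_m(v(t)).\tag{2}$$

It is *oblivious* if it is chosen, possibly at random, independently of the evidence and the initial messages. It may depend on everything else in the model. Synchronous, round-robin and random-order propagation are examples, with any predetermined damping.

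The *residual* of $m$ is $\|f_m(v)-v_m\|_p$. We fix $p\in[1,\infty]$ throughout, and our models may depend on it. RBP updates one message of largest residual, without damping. Our results hold for every way of breaking ties.

## 3 Oblivious Propagation

We first study a linear update $x\mapsto Ax$, which Section 5 realizes as BP. Its parameters are chosen in order: a small absolute constant $\kappa\le1/4$, an integer $h\ge3$, and a sufficiently small $\varepsilon>0$. Put $\gamma=\kappa\varepsilon$.

### 3.1 Two Classes of Messages

Messages are indexed by the entries $m=(a,i)$ of the array $\mathbb Z_{2h}\times\mathbb Z_{2h}$. Rows will be factors and columns will be variables. An entry is in class $S_1$ if $i-a\in\{0,1,\dots,h-2,h\}$, and in class $S_2$ otherwise. Each row and each column has $h$ entries of each class.

The complement of $\{0,\dots,h-2,h\}$ is not a translate of it: aligning the runs of $h-1$ consecutive elements misplaces the remaining element. Hence no two rows are complementary. For any two rows and either class, some column therefore meets both rows in that class.

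We use three symmetric stochastic matrices:

- $C_0$ averages over the entries of the opposite class in the same row.
- $G_0$ averages over the entries of the opposite class in the same column.
- $B$ averages over the other $h-1$ entries of the same class in the same row.

Let $\Delta$ be diagonal, equal to $-\varepsilon+3\gamma$ on $S_1$ and $\varepsilon+3\gamma$ on $S_2$. Define the symmetric matrices

$$G=(1-\gamma)G_0,\qquad C=\frac{(1+\gamma)C_0+\Delta B}{1-\gamma},\tag{3}$$

and put

$$P=C_0G_0,\qquad A=CG=(1+\gamma)P+\Delta BG_0 .$$

The matrix $P$ is doubly stochastic and preserves the classes, while $BG_0$ only connects different classes. The diagonal of $A$ is zero.

Let $\Pi$ be the plane of vectors that equal a constant $s_1$ on $S_1$ and a constant $s_2$ on $S_2$. It is invariant under $C$ and $G$, and

$$A|_\Pi=I+\varepsilon\begin{pmatrix}\kappa&-1+3\kappa\\1+3\kappa&\kappa\end{pmatrix}.\tag{4}$$

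The following coupling estimate shows that each class mixes under every order of updates.

**Lemma 3.1:** *$P$ is irreducible on each class. Moreover, there are $d=d(h)>0$ and a symmetric function $D$ on pairs from the same class, with $D(m,m)=0$ and $1/2\le D\le1$ otherwise, such that the following holds. If $m\ne m'$, and one or both take an independent step of the chain $P$, then the resulting pair $(k,k')$ satisfies*

$$\mathbb E\,D(k,k')\le D(m,m')-d .$$

**Proof:** Take $m=(a,i)$ and $m'=(a',i')$ in $S_1$; the other class is identical. For $k=(b,i'')\in S_1$, the entry $P_{mk}$ equals $h^{-2}$ if $(a,i'')\in S_2$, and zero otherwise.

Choose $i''$ with $(a,i''),(a',i'')\in S_2$. Columns $i''$ and $i'$ differ in row $a'$, and both are balanced. So some row $b$ has $(b,i'')\in S_1$ and $(b,i')\in S_2$. For $k=(b,i'')$ we get $P_{mk}=P_{m'k}=P_{km'}=h^{-2}$. This proves irreducibility.

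Call a pair *linked* if $P_{mm'}$ and $P_{m'm}$ are both positive. Set $D=1-h^{-4}/2$ on linked pairs, and $D=1$ on other distinct pairs.

If both indices move, they meet with probability at least $h^{-4}$. If only $m$ moves and the pair is linked, they meet with probability $h^{-2}$. If only $m$ moves and the pair is not linked, it becomes linked with probability at least $h^{-2}$. Thus $d=h^{-6}/2$ suffices. ∎

### 3.2 Area Does Not Decrease

To cover nonlinear updates later, we allow the matrix to vary. Call $(1+\gamma)P+E$ *admissible* if each row of $E$ has absolute sum at most $\varepsilon^2$ on its own class and at most $2\varepsilon$ on the other class. The admissible matrices form a convex neighborhood of $A$.

**Theorem 3.2:** *Fix $\kappa$ and $h$, and let $\varepsilon$ be sufficiently small. Consider*

$$x(t+1)=(I-\Omega_t+\Omega_tA_t)\,x(t),$$

*where each $A_t$ is admissible and each $\Omega_t$ is diagonal with entries in $[0,1]$. For all $t$, $m\in S_1$ and $n\in S_2$, the linear map from $x(0)=(s_1,s_2)\in\Pi$ to $(x_m(t),x_n(t))$ has determinant at least $1$.*

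**Proof:** Write $x_m(t)=u_m\cdot s$ with $u_m\in\mathbb R^2$, and let $W_{mn}=\det(u_m,u_n)$. A step with matrix $T$ replaces $W$ by $W'=TWT^\top$. Put

$$\alpha=14\varepsilon/d,\qquad\beta=8/\kappa,\qquad\sigma=d/6 .$$

We show that three conditions are preserved:

- **(a)** $L:=\min\{W_{mn}:m\in S_1,\ n\in S_2\}\ge1$.
- **(b)** $|W_{mm'}|\le\alpha D(m,m')L$ for $m,m'$ in the same class.
- **(c)** $(1+\sigma D(m,m'))|W_{mn}|-|W_{m'n}|\ge\beta|W_{mm'}|$ for $m,m'$ in one class and $n$ in the other.

They hold initially, when $W$ vanishes within each class and equals $1$ on $S_1\times S_2$.

*Removing the damping.* The conditions define a convex set of antisymmetric matrices, because $L$ is concave and (a) fixes the signs of entries between classes. Select each row $m$ independently with probability $(\Omega_t)_{mm}$, and let $\tilde T$ update the selected rows without damping. Then $TWT^\top=\mathbb E[\tilde TW\tilde T^\top]$: distinct rows are independent, and both diagonals vanish. So we may assume that $T$ is an undamped update of some set of messages.

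*Preliminary bounds.* Applying (c) twice bounds every entry between classes by $(1+\sigma)^2L\le(1+3\sigma)L$. With (b), all entries are at most $2L$ in absolute value. Let $T^0$ update the same messages using $P$. The rows of $T-T^0$ have absolute sum at most $3\varepsilon$, so

$$|W'-T^0W(T^0)^\top|\le2L(6\varepsilon+9\varepsilon^2)\le14\varepsilon L\quad\text{entrywise}.\tag{5}$$

*Condition (a).* Suppose that $m\in S_1$ or $n\in S_2$ is updated, and expand $W'_{mn}$ using $A_t=(1+\gamma)P+E$. The terms without $E$ total at least $(1+\gamma)L$. A term with one factor $E$ either uses the own-class part of $E$, of size $\varepsilon^2$, or multiplies an entry of $W$ bounded by $\alpha L$. Terms with two factors $E$ are $O(\varepsilon^2L)$. Therefore

$$W'_{mn}\ge(1+\kappa\varepsilon-O_h(\varepsilon^2))L\ge L .$$

The other entries between classes are unchanged, so $L$ does not decrease.

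*Condition (b).* Let $m\ne m'$ and write $D=D(m,m')$. If neither is updated, there is nothing more to prove. Otherwise, Lemma 3.1 and Eq. (5) give

$$|W'_{mm'}|\le\alpha(D-d)L+14\varepsilon L=\alpha DL .$$

*Condition (c), when $m$ or $m'$ is updated.* Before the step, (c) gives $|W_{k'l}|-|W_{kl}|\le\sigma D(k,k')(1+3\sigma)L$ for $k,k'$ in one class and $l$ in the other. Averaging with $T^0$ and using Eq. (5),

$$|W'_{m'n}|-|W'_{mn}|\le\sigma(D-d)(1+3\sigma)L+28\varepsilon L\le\sigma(D-d/2)L+28\varepsilon L .$$

Since $|W'_{mn}|\ge L$, the new left side of (c) is at least $(\sigma d/2-28\varepsilon)L$. For small $\varepsilon$ this exceeds $\beta\alpha L\ge\beta|W'_{mm'}|$.

*Condition (c), when $n$ is updated but $m,m'$ are not.* By symmetry take $m,m'\in S_1$. For every $k$ define

$$F_k=\det\big((1+\sigma D)u_m-u_{m'},\ u_k\big).$$

Let $l$ minimize $F_l$ over $S_2$. Since $F_m=W_{mm'}$, condition (c) says $F_l\ge\beta|F_m|$. Cramer's rule gives

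$$u_k=(W_{kl}u_m+W_{mk}u_l)/W_{ml}.$$

Hence $|F_k|\le(2/\beta+\alpha)F_l$ for $k\in S_1$, and $|F_k|\le3F_l$ for $k\in S_2$. The new value of $F_n$ is therefore at least

$$\big(1+\gamma-2\varepsilon(2/\beta+\alpha)-3\varepsilon^2\big)F_l=\big(1+\gamma/2-O_h(\varepsilon^2)\big)F_l\ge F_l .$$

As $W_{mm'}$ is unchanged, (c) persists. Condition (a) is the claim. ∎

## 4 Residual Propagation

We now add two coordinates that affect the residuals but not the updates of $x$. Choose *gates* $m_1\in S_1$ and $m_2\in S_2$ in different rows and columns, and call the other messages *inner*. In the row of $m_j$, choose two further entries $k_j\in S_1$ and $l_j\in S_2$. Define

$$\lambda_j(x)=(G_0x)_{l_j}+(-1)^j(G_0x)_{k_j}.$$

On $\Pi$ we have $\lambda_1=s_1-s_2$ and $\lambda_2=s_1+s_2$.

Gate $j$ carries a second coordinate $z_j$. An inner update sets $x_m:=(Ax)_m$, and a gate update sets $(x_{m_j},z_j):=((Ax)_{m_j},\lambda_j(x))$. The residuals are

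$$r_m=\Lambda\,|(Ax-x)_m|\quad(m\text{ inner}),\qquad r_{m_j}=\big\|\big((Ax-x)_{m_j},\ \lambda_j(x)-z_j\big)\big\|_* .\tag{6}$$

Here $\|\cdot\|_*$ is a fixed norm with $\|(0,1)\|_*=1$ and $\|(1,0)\|_*\le\kappa$, and $\Lambda$ is large. We call this the *array system*. In Section 5 the weights are absorbed into the potentials, so that RBP uses the ordinary $\ell_p$ residual.

We need a standard compactness argument (compare Jungers and Mason, 2017, Proposition 1). Given finitely many linear maps $T_m$ and seminorms $r_m$ on a finite-dimensional space, call $(v(t))$ an *$\eta$-run* if at each step some $m$ satisfies

$$r_m(v(t))\ge\max_kr_k(v(t))-\eta\|v(t)\|,\qquad\|v(t+1)-T_mv(t)\|\le\eta\|v(t)\|.$$

A *run* is a $0$-run. A finite $\eta$-run can always be continued by exact steps.

**Lemma 4.1:** *If every run has $\liminf_t\|v(t)\|=0$, then there are $\eta>0$, $K$ and $\rho<1$ such that every $\eta$-run satisfies $\|v(t)\|\le K\rho^t\|v(0)\|$.*

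**Proof:** We claim that, for some $N$, every $(1/N)$-run halves its norm within $N$ steps. Otherwise, take a counterexample with $\|v(0)\|=1$ for each $N$. A step increases the norm by at most a constant factor. A diagonal subsequence therefore converges to a run with $\|v(t)\|\ge1/2$ for all $t$, a contradiction. Iterating the claim proves the lemma. ∎

For large $\Lambda$, the inner equations are almost solved before any gate is updated. We first treat the case where they are solved exactly.

By irreducibility, $P$ restricted to the inner messages has spectral radius below $1$. For small $\varepsilon$, so does the entrywise absolute value of $A$. Given gate values $s\in\mathbb R^2$, there is thus a unique vector $Hs$ with these values that solves the inner equations. It is within $O_h(\varepsilon)|s|$ of the corresponding vector in $\Pi$.

Put $(Rs)_j=((A-I)Hs)_{m_j}$. The inner coordinates of $(A-I)Hs$ vanish and $P$ is doubly stochastic, so

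$$(Rs)_j=\sum_{m\in S_j}((A-P)Hs)_m .$$

Let $\zeta=2h^2\varepsilon$. By Eq. (4), for small $\varepsilon$ we have

$$Rs=\zeta(-s_2,s_1)+O(\kappa\zeta|s|),\qquad\lambda_j(Hs)=s_1+(-1)^js_2+O(\kappa|s|),\qquad\zeta\le\kappa .\tag{7}$$

The implied constants here and in the next proof are absolute. For small $\kappa$, the matrix $R$ is invertible, and hence so is $I-A$.

The *reduced system* has state $(s,z)$, and its residuals are the two gate residuals at $x=Hs$. Updating gate $j$ sets $(s_j,z_j):=(s_j+(Rs)_j,\ \lambda_j(Hs))$.

**Lemma 4.2:** *If Eq. (7) holds and $\kappa$ is below a suitable absolute constant, then every run of the reduced system tends to zero.*

**Proof:** Suppose that one gate is updated five times in a row, and that its first update changes its $s$-coordinate by $\xi$. All five changes are $(1+O(\kappa))\xi$, and after each of them its own residual is $(1+O(\kappa))|\xi|$.

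The second, third and fourth updates change the other gate's residual vector by a total of norm $(3+O(\kappa))|\xi|$. So after either the first or the fourth update, that gate has residual at least $(3/2-O(\kappa))|\xi|$. This contradicts the residual rule unless $\xi=0$. In that case both residuals vanish after the first update, and the state is zero.

We may therefore assume that the gates alternate in streaks of length at most four. It suffices to show $s\to0$, since each $z_j$ is then a linear function of a recent value of $s$. We may also assume $s\ne0$.

After discarding an initial segment, divide the run into *rounds*. Each round follows an update of gate 2, and consists of $n_1$ updates of gate 1 and then $n_2$ updates of gate 2. At the start of a round write $s=|s|(\cos\varphi,\sin\varphi)$. Up to errors $O(\kappa\zeta|s|)$, the increments of the two gates, during the round and just before it, are

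$$\xi_1=-\zeta|s|\sin\varphi,\qquad\xi_2=\zeta|s|\cos\varphi .$$

The round increases $\varphi$ by $\zeta(n_1\sin^2\varphi+n_2\cos^2\varphi)+O(\kappa\zeta)$, which lies in $[\zeta/2,5\zeta]$. It changes $\log|s|$ by

$$\zeta(n_2-n_1)\sin\varphi\cos\varphi+O(\kappa\zeta).\tag{8}$$

Each $z_j$ holds the value of $\lambda_j$ from just before the last update of gate $j$. Up to the same errors, the residuals are therefore as follows.

| Moment in the round | Gate 1 | Gate 2 |
|---|---|---|
| After the first update of gate 1 | $\lvert\xi_1\rvert$ | $\lvert\xi_1+\xi_2\rvert$ |
| After the first update of gate 2 | $\lvert\xi_1-\xi_2\rvert$ | $\lvert\xi_2\rvert$ |

Let $K_0$ be a large absolute constant. If $\sin\varphi\cos\varphi>K_0\kappa$, the increments have opposite signs and both dominate the errors, so $n_2=1$. If $\sin\varphi\cos\varphi<-K_0\kappa$, they have equal signs, so $n_1=1$. In both cases, and trivially in the remaining case, expression (8) is at most $O(\kappa\zeta)$.

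For $\varphi\in[\pi/4,\pi/3]$ we also have $|\xi_1+\xi_2|\le|\xi_1|-\zeta|s|/2$. Then $n_1\ge2$ and $n_2=1$, so (8) is at most $-\zeta/3$.

A full turn of $\varphi$ takes $O(1/\zeta)$ rounds, and at least $\pi/(60\zeta)-O(1)$ of them start in this sector. Each turn thus decreases $\log|s|$ by at least $\pi/180-O(\kappa)>0$. Within a turn, $\log|s|$ varies by $O(1)$. ∎

**Theorem 4.3:** *Let $\kappa$ be a sufficiently small absolute constant, and fix $h\ge3$ and the norm $\|\cdot\|_*$. For sufficiently small $\varepsilon$ and then sufficiently large $\Lambda$, the array system satisfies the conclusion of Lemma 4.1.*

**Proof:** We check that every run has $\liminf\|(x,z)\|=0$.

Just before a gate update, each inner defect $|(Ax-x)_m|$ is at most $1/\Lambda$ times that gate's residual. These defects bound $\|x-Hs\|$ up to a constant independent of $\Lambda$. For large $\Lambda$ it follows that

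$$\|x-Hs\|=O(1/\Lambda)\,\|(s,z)\|.$$

Inner updates leave $(s,z)$ unchanged. So the successive values of $(s,z)$ form an $O(1/\Lambda)$-run of the reduced system. If there are infinitely many gate updates, Lemmas 4.1 and 4.2 show that the full state tends to zero at those times.

Suppose instead that there are finitely many. Choose positive weights $w$ on the inner messages, and $\rho_0<1$, with $\sum_nw_n|A_{nm}|\le\rho_0w_m$ for every inner $m$. Updating $m$ decreases

$$\sum_{n\text{ inner}}w_n|(Ax-x)_n|$$

by at least $(1-\rho_0)w_m|(Ax-x)_m|$. The selected residuals therefore tend to zero. They are the largest residuals and $I-A$ is invertible, so the state tends to zero. ∎

## 5 Graphical Models

We now realize the array system as BP. Each entry $m$ has a random variable $Y_m$. The variable $X_i$ consists of column $i$, and the factor $\phi_a$ involves only row $a$. We choose the column correlations to be $G$ and the row correlations to be $C$. This uses the known description of linearized BP by local correlations (see Watanabe and Fukumizu, 2011).

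**Gaussian Networks**

The *evidence* is a vector $\theta$ that multiplies each $\psi_i$ by $\exp(\theta_i\cdot X_i)$. Propagation starts from uniform messages. Let $e_t(\theta)$ be the Euclidean distance between the belief means after $t$ steps and the true means.

**Theorem 5.1:** *There is a proper Gaussian model with six factors and six variables, of total dimension 38, and there are constants $K$ and $\rho<1$, such that:*

1. *RBP satisfies $e_t(\theta)\le K\rho^t\|\theta\|$ for all $\theta$ and $t$.*
2. *For standard normal $\theta$, every oblivious schedule satisfies $\Pr[e_t\le\delta]\le K\delta^2$ for all $t$ and $\delta>0$. In particular, $\Pr[e_t\to0]=0$.*
3. *For standard normal $\theta$, a scheduler that selects a finite schedule from an arbitrary $b$-bit function of $\theta$ ends with error at most $\delta$ with probability at most $K2^b\delta^2$.*

Success probability $1/2$ thus requires $b\ge2\log_2(1/\delta)-O(1)$. By part 1, listing the choices of RBP achieves it with $O(\log(1/\delta))$ bits.

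**Proof:** Take $h=3$. Each $Y_m$ is real, and gate entry $m_j$ has an additional real coordinate $Z_j$. Extend $G$ by zeros to a $38\times38$ matrix $\hat G$. Extend $C$ to a symmetric matrix $\hat C$ whose only new nonzero entries are

$$\hat C_{Z_j,l_j}=\tau,\qquad\hat C_{Z_j,k_j}=(-1)^j\tau$$

and their transposes, where $\tau>0$ is small.

Let $\psi_i$, before evidence, be the centered Gaussian density whose covariance is the column-$i$ block of $I+\hat G$. Let $\pi_a$ be the centered Gaussian density whose covariance is the row-$a$ block of $I+\hat C$. Let $\phi_a$ be $\pi_a$ divided by the standard normal density on that row. The joint precision matrix is

$$J=(I+\hat G)^{-1}+(I+\hat C)^{-1}-I .$$

*The model is proper.* By continuity it suffices to treat $\tau=0$, where the $Z_j$ are independent standard normals and can be omitted. Clearly $I+G\succ0$.

Within a row, $C=O(\varepsilon)$ on vectors that sum to zero in each class. On vectors constant in each class, $(1-\gamma)(I+C)$ acts as

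$$\begin{pmatrix}1+2\gamma-\varepsilon&1+\gamma\\1+\gamma&1+2\gamma+\varepsilon\end{pmatrix},\tag{9}$$

whose determinant is $2\gamma+3\gamma^2-\varepsilon^2>0$. Hence $I+C\succ0$.

Both $\Pi$ and $\Pi^\perp$ are invariant under $J$. On $\Pi$, the identity $(I+C)J(I+G)=I-A$ gives $\det J>0$, because $\det(I-A)=\varepsilon^2(1-8\kappa^2)$ there. Also $J$ is positive on $(1,-1)$, which is an eigenvector of $(I+G)^{-1}$ with eigenvalue $1/\gamma>1$. So $J\succ0$ on $\Pi$.

For $\Pi^\perp$, the inequality $1/(1+t)\ge(3-t)/4$ for $t>-1$ gives $J\succeq(2I-C-G)/4$. As $\varepsilon\to0$, the right side tends to $(2I-C_0-G_0)/4\succeq0$. A vector in the kernel of this limit is fixed by $C_0$ and $G_0$, hence by $P$, and so lies in $\Pi$. Thus $J\succ0$ on $\Pi^\perp$ for small $\varepsilon$.

*The updates.* Suppose that each message is the exponential of a linear function of its entry, as uniform messages are. Collect the coefficients in $v\in\mathbb R^{38}$, and put

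$$y=\hat Gv+(I+\hat G)\theta .$$

Multiply $\psi_i$ by all its messages except the one from $a$. The marginal on entry $(a,i)$ has identity covariance, and its mean is the corresponding part of $y$. Eq. (1) is therefore a conditional expectation, under $\pi_a$, of the exponential of a linear function with coefficients $y$. The new message has the same form as the old one, and

$$f(v)=\hat Cy .$$

Since $I-A$ is invertible, there is a unique fixed point $v^*$ of this form. The error $v-v^*$ follows the array system, with $z_j$ equal to its $Z_j$-coordinate divided by $\tau(1-\gamma)$.

The vector of belief means is $(I+\hat G)(\theta+v)=y+v$. At the fixed point it also equals $(I+\hat C)y$, so $J$ maps it to $(\theta+v)+y-(y+v)=\theta$. The means are therefore exact, as expected from Weiss and Freeman (2001). Moreover, $e_t$ is comparable to $\|v(t)-v^*\|$.

Finally we change units. Dividing a random variable by a constant multiplies its coefficient by that constant. We use $\Lambda$ for each inner $Y_m$, $\kappa$ for each $Y_{m_j}$, and $1/(\tau(1-\gamma))$ for each $Z_j$. The $\ell_p$ residuals are then exactly those of Eq. (6), and Theorem 4.3 proves part 1.

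*The lower bound.* We compute in the original units, which only changes constants. Every vector $\hat Cy$ is the fixed point for some evidence, namely $\theta=(I+\hat G)^{-1}(y-\hat G\hat Cy)$. Also $C\Pi=\Pi$. Hence some plane of evidence vectors is mapped bijectively onto $\Pi$ by the $x$-part of the initial error $-v^*$.

Fix a schedule and a time $t$. The errors $(x_{m_1},x_{m_2})$ are a linear function of $\theta$. By Theorem 3.2, the restriction of this function to that plane has determinant bounded away from zero, uniformly in the schedule and in $t$. Conditioned on a translate of the plane, $\theta$ has uniformly bounded density. This gives $\Pr[e_t\le\delta]\le K\delta^2$.

Fatou's lemma gives $\Pr[e_t\to0]\le K\delta^2$ for every $\delta$, which proves part 2. Part 3 is a union bound over $2^b$ schedules. For randomized schedulers, condition on their randomness. ∎

Reversing the choice of shear reverses the comparison.

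**Theorem 5.2:** *There is a proper Gaussian model of the same size on which undamped synchronous propagation and every undamped round-robin order satisfy $e_t(\theta)\to0$ for all $\theta$, while under RBP the error $e_t(\theta)$ is unbounded for a nonempty open set of $\theta$.*

**Proof:** Replace $(1+\gamma)C_0$ by $(1-\gamma)C_0$ in Eq. (3). Replace $(-1)^j$ by $-(-1)^j$ in $\lambda_j$ and $\hat C$. Now

$$A|_\Pi=I+\varepsilon Q,\qquad Q=\begin{pmatrix}-\kappa&-1+3\kappa\\1+3\kappa&-\kappa\end{pmatrix}.$$

The determinant of (9) increases and $\det(I-A)|_\Pi$ is unchanged, so the model remains proper.

Consider one sweep, synchronous or in a fixed order. At $\varepsilon=0$ it fixes $\Pi$. By Lemma 3.1 it contracts the seminorm $\max|x_m-x_{m'}|/D(m,m')$, taken over distinct pairs in the same class, by a factor $1-d$. So $1$ is a semisimple double eigenvalue, and all other eigenvalues lie inside the unit disc.

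Starting from $s\in\Pi$, each update in class $j$ adds $\varepsilon(Qs)_j$ to first order, and later updates average these additions. By first-order perturbation theory, the two leading eigenvalues are $1+\varepsilon q+o(\varepsilon)$, where $q$ ranges over the eigenvalues of $\operatorname{diag}(c_1,c_2)Q$ for some $c_1,c_2>0$. This matrix has negative trace and positive determinant, so $\operatorname{Re}q<0$. There are finitely many orders, and hence all of them converge for small $\varepsilon$.

For RBP, the two sums in the table of Lemma 4.2 change places. Expression (8) is now at least $-O(\kappa\zeta)$ everywhere, and at least $\zeta/3$ for $\varphi\in[2\pi/3,3\pi/4]$. Every reduced run with $s\ne0$ therefore has $|s|\to\infty$, and eventually $|z_j|\le(\sqrt2+O(\kappa))|s|$.

Let $\Gamma=\{(s,z):s\ne0,\ \max_j|z_j|\le2|s|\}$. The diagonal argument of Lemma 4.1 gives $N$ and $\eta$ such that every $\eta$-run from $\Gamma$ returns to $\Gamma$ within $N$ steps with $|s|$ at least doubled. After decreasing $\eta$, we also have $s\ne0$ along the way.

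For large $\Lambda$, the gate states of RBP form such a run, as in Theorem 4.3. Gate updates cannot cease, since the state would then tend to zero with $s\ne0$ fixed. So the error is unbounded whenever it starts in $\Gamma$.

For nonzero $y\in\Pi$, the fixed point $\hat Cy$ has $|z_j|\le(\sqrt2+O(\varepsilon))|s|$. The corresponding evidence, and all nearby evidence, therefore gives an initial error in $\Gamma$. ∎

**Discrete Networks**

For discrete models the updates are nonlinear. We now fix the potentials and vary the initial messages.

**Theorem 5.3:** *There is a discrete model with strictly positive potentials, a BP fixed point $v^*$, and a neighborhood $\mathcal N$ of $v^*$ such that:*

1. *RBP converges geometrically to $v^*$ from all sufficiently close initial messages.*
2. *For every oblivious schedule, the initial messages whose trajectory stays in $\mathcal N$ and converges to $v^*$ have Lebesgue measure zero.*
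3. *For every oblivious schedule that updates one message at a time with weights $\omega_m(t)<1$, the set of all initial messages whose trajectory converges to $v^*$ has measure zero.*

**Proof:** Take $h>1+1/\kappa$ and $Y_m\in\{-1,+1\}$.

*Columns.* With probability $1-\gamma$, draw the class-1 entries independently and uniformly, and let the class-2 entries be a uniformly random permutation of them. With probability $\gamma$, draw the whole column uniformly. This law $\psi_i$ is positive, has uniform marginals, and has correlations $G$.

*Rows.* We seek a positive law $\phi_a$ with correlations $C$ that is invariant under a global sign flip and under permutations within each class. Let $U$ and $V$ be the sums of the two classes, and put $\varepsilon'=\varepsilon/(1-\gamma)$. By (9), the required moments are

$$\mathbb E(V^2-U^2)=2h\varepsilon',\qquad\mathbb E(V-U)^2=2h\kappa\varepsilon',\qquad\mathbb EU^2=h\,\frac{1+2\gamma-\varepsilon}{1-\gamma}.$$

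Give total weight $h\varepsilon'/(2h-2)$ to $(U,V)=\pm(h-2,h)$. Give weight $\varepsilon'(\kappa-1/(h-1))>0$ to the uniform law on the row. Put the remaining weight on $U=V$.

The first two equations then hold. The third requires the last component to have second moment $h+O_h(\varepsilon)$. This is possible, because every value in $[1,h^2]$ is attainable.

Uniform messages are a fixed point. Writing the messages as $(1+x_mY_m)/2$ and expanding Eq. (1) gives the update $CGx+O(\|x\|^2)$.

*Gates.* Let $\tau$ be small and put $\nu=\kappa\tau/4$. We make two changes at each gate.

First, multiply its row factor by the function equal to $1-\nu$ at $Y_{m_j}=+1$ and $\nu$ at $Y_{m_j}=-1$. Divide its column potential by the same function. This reweights the gate message and has no other effect on Eq. (1).

Second, split the value $+1$ into two values $+'$ and $+''$. The column potential treats both as $+1$. On these two values the row factor is multiplied by $(1\pm\tau\chi_j)/2$, where $\chi_j$ is a function of the other entries in the row.

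We choose $\chi_j$ using the original row law, conditioned on $Y_{m_j}=+1$. That law is positive, so the other entries have a nonsingular covariance matrix. There is therefore an affine $\chi_j$ of conditional mean zero whose conditional covariance is $1/(1-\gamma)$ with $Y_{l_j}$, is $(-1)^j/(1-\gamma)$ with $Y_{k_j}$, and is zero with the rest. For small $\tau$ the factor remains positive.

Parameterize the normalized gate message by the affine coordinates

$$\mu(-1)=\nu-2\nu(1-\nu)x_{m_j},\qquad\mu(+')-\mu(+'')=\tau(1-\nu)z_j .$$

Let $v^*$ be the point $x=0$, $z=0$. Other messages see only the sum $\mu(+')+\mu(+'')$. Thus $x$ is updated by a smooth map $F(x)=Ax+O(\|x\|^2)$ that does not involve $z$. By the choice of $\chi_j$, the update of $z_j$ is $\lambda_j(x)+O(\|x\|^2)$.

*Part 1.* A change $(\xi,\xi')$ in $(x_{m_j},z_j)$ changes the gate's probability vector by

$$\tau(1-\nu)\,\big(-\kappa\xi/2,\ \ \kappa\xi/4+\xi'/2,\ \ \kappa\xi/4-\xi'/2\big).$$

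A change $\xi$ in an inner coordinate changes its probability vector by $(\xi/2,-\xi/2)$.

Divide all residuals by $\tau(1-\nu)\|(1/2,1/2)\|_p$. To first order they take the form of Eq. (6), with a norm $\|\cdot\|_*$ independent of $\tau$ and with $\Lambda=1/(\tau(1-\nu))$. Fix $\tau$ small enough for Theorem 4.3. In a sufficiently small ball, RBP is an $\eta$-run of the array system. That theorem shows that a trajectory starting close enough stays in the ball and converges geometrically.

*Part 2.* Choose a ball around $x=0$ on which the Jacobian of $F$ is admissible, and let $\mathcal N$ consist of the messages with $x$ in this ball. Fix a schedule and a plane parallel to $\Pi$. Let $\mathcal Z$ be the set of points of that plane whose trajectories stay in the ball and tend to zero.

By Theorem 3.2, the map $x(0)\mapsto(x_{m_1}(t),x_{m_2}(t))$ has Jacobian determinant at least $1$ on $\mathcal Z$. It is also injective on $\mathcal Z$. Indeed, the difference of two trajectories evolves by averages of Jacobians, and these are again admissible.

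Hence the part of $\mathcal Z$ with $\|x(t)\|_\infty\le\delta$ has area at most $4\delta^2$. Fatou's lemma, followed by $\delta\to0$, shows that $\mathcal Z$ has area zero. Fubini's theorem completes this part.

*Part 3.* Since $F_m$ does not depend on $x_m$, each step has Jacobian determinant $1-\omega_m(t)>0$ in $x$. Preimages of null sets are therefore null. A trajectory converging to $v^*$ eventually stays in $\mathcal N$, so the claim follows by applying the argument of part 2 to each tail of the schedule. ∎

## 6 Discussion and Future Work

We have shown that the advantage of RBP cannot always be obtained by choosing a schedule in advance. Under max-norm contraction no such separation is possible, since Theorem 3.2 of Elidan et al. (2006) then gives convergence of every round-robin order. Our example lies just beyond that regime. In the weighted max-norm $\max(\|x\|_\infty,\|z\|_\infty/2)$, its synchronous update has Lipschitz constant at most $1+3\varepsilon$, and $\varepsilon$ can be arbitrarily small.

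Earlier work on informed schedules has mostly been experimental or concerned with speed. Sutton and McCallum (2007) and Knoll et al. (2015) propose variants of RBP and compare their convergence empirically. Gonzalez et al. (2009) and Aksenov et al. (2020) analyze parallel residual schedules on chains and trees. For strongly convex minimization, Nutini et al. (2015) show that greedy coordinate selection has better rate bounds than random selection, in a setting where both converge. None of these results separates RBP from all predetermined schedules.

The closest mathematical work is in switched systems. Stanford and Urbano (1994) gave matrices of determinant one that can be stabilized by state-dependent switching, and Jungers and Mason (2017) study this phenomenon in depth. Our bit count is the volume argument familiar from control under communication constraints (Tatikonda and Mitter, 2004). The new ingredients are an area inequality that survives arbitrary singular, damped and parallel message updates, and a model in which the largest residual supplies the stabilizing feedback.

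Our models are designed for the purpose. They use higher-order factors and very unequal message scales, so they do not explain the performance of RBP on any particular benchmark. The lower bound also uses the fact that updates read current messages. It does not cover stale reads, or implementations that store and schedule variable-to-factor messages separately. It remains open whether the separation holds in those settings, whether it holds for binary pairwise models, and whether the discrete version can be made global.
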